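# WHICH ATTEMPT GETS THE CREDIT? EPISODE ALIGNMENT WHEN PROGRESS CAN BE LOST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Episode Alignment (DEAL) assigns credit in sparse-reward reinforcement learning by aligning each episode with a successful reference. Its guarantees assume that progress is never lost. A robot that drops an object and starts again, however, passes the same subgoal several times, and the alignment must choose among the attempts. We determine this choice. With exact features, the alignment always keeps one true advance per subgoal if and only if the reference has increasing chords. For convex costs and Markov dynamics with one way up from each subgoal, we compute the joint law of the wasted transitions. The stalls at different subgoals are independent and form a Poisson loop soup sorted by generalized loop medians. The advance that is kept often belongs to an attempt that failed, and this can reverse learning. On a two-subgoal task with a perfect reference, DEAL with a fixed baseline converges almost surely to **0%** success from every initialization and at every step size, whereas outcome-only learning converges to more than **61%**. A one-sided alignment, obtained by masking the cost matrix, credits the surviving attempt and restores the policy-gradient direction on a class of tasks containing this example.

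## 1 INTRODUCTION

A final success-or-failure reward says little about the individual actions of a long episode. DEAL (Anonymous, 2027) extracts more by using dynamic time warping (DTW; Sakoe & Chiba, 1978) to match the episode against the shortest success seen so far. A step is productive when the match moves forward and wasted otherwise. The update reinforces the productive steps of successes and penalizes the wasted steps of failures. In a tabular chain, DEAL's authors prove that these labels are exact and that the policy converges to the optimum.

In that chain the level of progress never falls. Yet retries are one of DEAL's motivations, and a retry gives back progress already made. Since an alignment cannot move backward, it must decide which pass over a subgoal counts. *When an episode makes the same progress more than once, which attempt gets the credit?*

Table 1 shows that it need not be the attempt that worked. If the fall was caused by a poor grasp at step 2, DEAL reinforces that grasp and discards the corrected grasp at step 7.

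Table 1: **The alignment splices a failed attempt into a success.** Features are the levels themselves. Entries give the matched reference step, with productive steps in bold.

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| True level | 1 | 2 | 3 | 4 | 5 | 1 | 2 | 3 | 4 | 5 | 6 |
| DEAL | **1** | **2** | 3 | 3 | 3 | 3 | 3 | **3** | **4** | **5** | **6** |
| One-sided | 1 | 1 | 1 | 1 | 1 | **1** | **2** | **3** | **4** | **5** | **6** |

Our contributions: **(i) A characterization** of the features for which the labels survive arbitrary setbacks. **(ii) The exact law of the wasted steps**, for inhomogeneous dynamics and every convex cost. **(iii) A task on which DEAL learns the worst policy**, together with a one-sided alignment that repairs it.

## 2 RELATED WORK

**Alignment for credit assignment.** Theorem 1 of Anonymous (2027) recovers the wasted steps when levels are nondecreasing. As they remark, nearest-neighbor matching would then suffice. With setbacks, the ordering constraint decides the labels. Huey et al. (2025) show that a DTW *reward* can favor stalling. The failure we find arises with the true reward, from step selection alone. Fu et al. (2026) reward a monotone measure of progress along a reference, and Qin et al. (2026) use retry keypoints to supervise a value model.

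**Isotonic regression of random paths.** Our alignments turn out to be isotonic regressions. Solving these one threshold at a time, as in Lemma 1, is standard (see Jordan et al., 2019). The exact laws we know of concern squared loss. They cover exchangeable data (Soloff et al., 2019) and, in the language of Burgers' equation, Lévy data without upward jumps (Carraro & Duchon, 1998; Bertoin, 1998). Bertoin shows that the level-crossing times of the fit have the increments of a first-passage process. For Markov data, Menon & Srinivasan (2010) prove that the Markov property is preserved and formally derive an evolution equation for the generator. In discrete space, Theorem 2 gives an explicit law for inhomogeneous chains and all convex losses. Corollary 1 shows that the discrete analogue of Bertoin's identity holds for every such loss.

**Loop soups and fluctuation theory.** The loops removed by chronological loop erasure are described by a Poisson loop soup (Lawler & Werner, 2004; Le Jan, 2011). DTW instead erases loops by a global optimization, and we identify where it puts each one. Our proof reduces an additive functional to a random walk over excursions, following Sinai (1992), and then applies Sparre Andersen's identity.

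## 3 ALIGNMENT WITH RETRIES

### 3.1 Setup and overview

Each state has a level between 1 and $N$. A step can raise the level by one, which we call an *advance*, or lower it by any amount, or leave it unchanged. The reference climbs straight to the goal. The episode steps matched to reference step $k$ form the *stall* $M_k$. Appendix B contains the formal statements and all proofs.

### 3.2 What the alignment selects

**Proposition 1 (Informal).** *If the matching cost grows with the difference in level, the alignment keeps one true advance for each level it passes. If the cost is also convex and each level has one way up, the stalls of a success are independent. Their wasted transitions are distributed as a Poisson collection of loops, each charged to the reference step that fits it best.*

For distances along a line, the best fit is the loop's median. In Table 1 the loop $1,2,3,4,5$ is charged to level 3, so everything below level 3 is taken from the failed attempt. For a simple random walk that passes each subgoal $m$ times on average, the surviving pass is credited with probability only $\Theta(m^{-1/2})$ (Corollary 1).

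### 3.3 Learning from the selected attempt

The alignment favors an attempt that *looks* advanced for a long time, whether or not it succeeds. An action that fails slowly can therefore take credit from an action that works. To prevent this, *one-sided alignment* forbids matching a step to any reference step beyond its nearest one. With $C_{i,t}$ the cost of matching reference step $i$ to episode step $t$, it sets

$$C_{i,t}\leftarrow+\infty\qquad\text{for } i>\arg\min_j C_{j,t}. \tag{1}$$

**Proposition 2 (Informal).** *There is a retry task on which DEAL converges to the worst policy and outcome-only learning converges to the best. Reweighting the two kinds of mismatch by any fixed finite factor does not remove such tasks. When failed attempts have equal duration and successful attempts climb directly, the mean update under Eq. 1 is a positive multiple of the policy gradient.*

## 4 CONCLUSION

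When progress can be lost, recognizing an advance and crediting the right one are separate problems. DTW solves the first under a sharp geometric condition. It settles the second by a median rule, which can reinforce the mistake and discard its correction. One-sided alignment credits only progress that is never given back.

## A LIMITATIONS

Our results are theoretical and assume a reference without waste. We do not analyze learned critics, which DEAL's main experiments use. The counterexample is a worst-case construction outside the progress chain of Anonymous (2027), so it contradicts neither their theorems nor their measurements. One-sided alignment trusts each step's nearest reference step, and a single misread frame can erase earlier credit. We prove its learning guarantee only for the tasks of Definition 4.

## B WHICH ATTEMPT GETS THE CREDIT: A TABULAR ANALYSIS

We first show when the productive steps are true advances (Theorem 1). We then find which advances they are (Lemma 1 and Theorem 2), and finally what the policy learns from them (Theorems 3 and 4).

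### B.1 Setting

**Definition 1 (Retry chain).** Each non-goal state $x$ in a countable set has a level $\kappa(x)\in\{1,\dots,N\}$, and the subgoal state $\bar x_k$ has level $k$. An episode visits $x_1=\bar x_1,x_2,\dots,x_T$. Its levels $\kappa_t=\kappa(x_t)$ satisfy $\kappa_{t+1}\le\kappa_t+1$. In a success ($y=1$), the last step moves from level $N$ to the goal $\bar x_{N+1}$. Otherwise the episode is a failure ($y=0$). The reference is $\bar x_1,\dots,\bar x_N$.

**Definition 2 (Alignment and labels).** The cell in row $i$ and column $t$ costs $C_{i,t}=c(i,x_t)\ge0$. DEAL uses $c(i,x)=\|f(\bar x_i)-f(x)\|$ for a feature map $f$. A *path* starts at $(1,1)$, takes moves $(1,1)$, $(1,0)$ or $(0,1)$, and pays for each cell it visits. The *alignment* of a success is a cheapest path to $(N,T)$. That of a failure is a cheapest path to column $T$ whose final row $i^\star$ is as small as possible. The set $M_i$ lists the columns visited in row $i$.

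A step $t<T$ is *productive* if the path passes diagonally from column $t$ to $t+1$, and *wasted* otherwise. The last step of a success is productive. The label of a failure's last step plays no role below.

Write $\Delta_k(x)=c(k,x)-c(k+1,x)$ for $1\le k<N$.

**Assumption 1.**

- (H1) For each $x$, the function $i\mapsto c(i,x)$ has the unique minimizer $\kappa(x)$, is nonincreasing before it, and is nondecreasing after it.
- (H2) There are weights $w_k>0$ such that $w_k\Delta_k(x)$ is nonincreasing in $k$ for each $x$.
- (H3) The states form a Markov chain with transition matrix $P$. Its only advances are $e_k=(\bar x_k,\bar x_{k+1})$, and $P(e_k)>0$ for $1\le k\le N$.

With Euclidean cost and distinct exact features $f(x)=f_{\kappa(x)}$, (H1) says that $\|f_j-f_k\|\le\|f_i-f_l\|$ whenever $i\le j\le k\le l$. This is the *increasing-chord* property (Larman & McMullen, 1972). Coordinatewise monotone features and one-hot features both have it.

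(H2) is convexity in the reference index after rescaling. It holds for any convex function of $f(\bar x_i)-f(x)$ when the reference features lie in order on a line, whatever the other features are. (H3) allows arbitrary pauses, detours and falls.

### B.2 The alignment keeps one true advance per level

**Theorem 1 (Exact labels under setbacks).**

*(a) Assume (H1). Under any tie-breaking rule, the alignment has one cell in each column. If it moves from row $k$ to row $k+1$ after step $t$, then $\kappa_t=k$ and $\kappa_{t+1}=k+1$. In particular, the productive steps of a success are one advance from each level, in order.*

*(b) Suppose that all states are subgoal states and that $c(i,\bar x_j)=0$ exactly when $i=j$. If (H1) fails, then for some success no alignment has these productive steps.*

*Proof.* (a) For a nondecreasing $u:\{1,\dots,T\}\to\{1,\dots,N\}$, which may skip rows, let $J(u)=\sum_t c(u_t,x_t)$. Call $u$ *extremal* if it minimizes $J$ and, in a failure, has the least $u_T$ among minimizers. We prove two facts about an extremal $u$.

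*If $t$ ends a constant run of $u$, then $\kappa_t\le u_t$.* Suppose $\kappa_t>k=u_t$. Let $[s,t]$ be the longest interval ending at $t$ on which the level exceeds $k$. Then $s>1$ and $\kappa_s=k+1$. Setting $u=k+1$ on $[s,t]$ preserves monotonicity. By (H1), it raises no term of $J$ and strictly lowers the term at $s$, a contradiction.

*If $t$ starts a constant run of $u$, then $\kappa_t\ge u_t$.* Suppose $\kappa_t<k=u_t$. Let $[t,s]$ be the longest interval starting at $t$ on which the level is below $k$. Setting $u=k-1$ there preserves monotonicity and raises no term. If $s<T$, then $\kappa_s=k-1$ and the term at $s$ strictly falls. If $s=T$, the episode is a failure and $u_T$ falls. Both cases contradict extremality.

It follows that $u_1=1$, and that $u_T=N$ in a success. At a jump of $u$,

$$u_t+1\le u_{t+1}\le\kappa_{t+1}\le\kappa_t+1\le u_t+1,$$

so equality holds throughout. Every extremal $u$ is therefore a path with the claimed property.

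Now take any path to column $T$ and let $u$ pick its cheapest cell in each column. The path costs at least $J(u)$. It costs strictly more if some column has two cells, because at most one cell per column has cost zero. Hence the alignment has one cell per column and minimizes $J$. The choice of $i^\star$ makes it extremal.

(b) If (H1) fails, there are levels $j\ne l$ and a neighbor $j'$ of $j$, on the side away from $l$, with $c(j',\bar x_l)<c(j,\bar x_l)$. Consider the success that climbs to $\max(j,l)$, waits, falls to $\min(j,l)$, waits, and climbs to the goal. Let the wait at $j$ last $E$ steps and the wait at $l$ last $D$ steps.

Matching these two waits to rows $j$ and $j'$, respectively, respects the order. It gives a path of cost at most $Dc(j',\bar x_l)+K$, with $K$ independent of $D$ and $E$.

A path with the labels in (a) makes all $N-1$ row changes at advances, so it uses a single row throughout both waits. If that row is $j$, it pays at least $Dc(j,\bar x_l)$. Otherwise it pays at least $E\min_{i\ne j}c(i,\bar x_j)$. Taking $D$ large, and then $E$ large, makes both options suboptimal. □

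**Lemma 1 (The credited advance).** *Assume (H1) and (H2). Let $S_k(t)=\sum_{s\le t}\Delta_k(x_s)$ for $0\le t\le T$. A nondecreasing $u$ minimizes $J$ if and only if $\tau_k=\#\{t:u_t\le k\}$ minimizes $S_k$ for every $k<N$. The first minimizers of the $S_k$ define such a $u$.*

*Proof.* Telescoping gives

$$J(u)=\sum_t c(N,x_t)+\sum_{k<N}S_k(\tau_k).$$

It therefore suffices to show that the first minimizers satisfy $\tau_k\le\tau_{k+1}$. By (H2), for any list of states,

$$\textstyle\sum\Delta_j<0\ \Longrightarrow\ \sum\Delta_k<0\qquad(j\le k). \tag{2}$$

If $\tau_{k+1}<\tau_k$, the $\Delta_k$-sum over $(\tau_{k+1},\tau_k]$ is negative. So is the $\Delta_{k+1}$-sum, which contradicts the minimality of $S_{k+1}(\tau_{k+1})$. □

Under (H1) and (H2), $\Delta_k(x)$ is negative when $\kappa(x)\le k$ and positive otherwise. Thus $S_k$ rises while the episode is above level $k$ and falls while it is not. The credit goes to the advance at its lowest point.

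### B.3 The wasted steps form a loop soup

**Definition 3 (Loops and centers).** A *loop* $\ell=(v_1,\dots,v_n)$, with $n\ge1$, is a rooted closed walk that visits a subgoal state. Its mass is

$$\mu(\ell)=\frac1n\prod_{j=1}^nP(v_j,v_{j+1}),\qquad v_{n+1}=v_1.$$

Its *center* is the largest minimizer of $i\mapsto\sum_jc(i,v_j)$. The *loop soup* is the Poisson process of loops with intensity $\mu$.

By (H2), for $k<N$ the center is at most $k$ exactly when the loop's $\Delta_k$-sum is negative. For $c(i,x)=|i-\kappa(x)|$, the center is the upper median of the loop's levels.

**Theorem 2 (Law of the stalls).** *Assume (H1)–(H3). Run the chain without a step limit, condition on success, and break ties by first minimizers. Let $B_k$ be the list of states at the steps in $M_k$.*

*(a) The blocks $B_1,\dots,B_N$ are independent.*

*(b) Jointly over $k$, the transition counts of the wasted steps in $M_k$ have the law of the total transition counts of the soup's loops with center $k$.*

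*(c) The productive advance from level $k$ is the episode's last advance from that level with probability*

$$\exp\big(-\mu\{\ell:\ \ell\text{ uses }e_k\text{ and has center}>k\}\big).$$

*With a step limit $T_{\max}$, (b) holds for the soup conditioned to have total length at most $T_{\max}-N$.*

The proof uses two standard tools. The first is Sparre Andersen's identity (Feller, 1971, XII.7). Let $\nu$ be a measure on $\mathbb R$ of mass less than one, and let $I$ be $(-\infty,0)$ or $(-\infty,0]$. Then

$$\sum_{j\ge0}\nu^{\otimes j}\{\text{all } j \text{ partial sums lie in }I\}=\exp\sum_{j\ge1}\frac{\nu^{*j}(I)}{j}. \tag{3}$$

The second is re-rooting. Give each transition $e$ a mark $z_e\in(0,1]$ and the weight $W(e)=z_eP(e)$. Weights multiply along walks and add over sets of walks. Let $\mu_W$ be $\mu$ with $W$ in place of $P$. If $\mathcal A$ is a rotation-invariant set of loops that all contain a given state or transition $v$, then

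$$\mu_W(\mathcal A)=\sum_{j\ge1}\frac1j\,W\{\ell\in\mathcal A\text{ rooted at }v\text{ and containing it }j\text{ times}\}. \tag{4}$$

To see this, split each loop's mass equally among its $j$ occurrences of $v$ and rotate each occurrence to the root. On loops of length $n$ with a chosen occurrence, this map is $n$-to-one.

*Proof of Theorem 2.* **Step 1: factorization.** Call a walk from $\bar x_k$ to $\bar x_k$, viewed as a nonempty list of states, *$k$-admissible* if:

- every nonempty prefix has nonnegative $\Delta_{k-1}$-sum, when $k>1$;
- every nonempty suffix has negative $\Delta_k$-sum, when $k<N$.

By Theorem 1 and (H3), $B_k$ starts and ends at $\bar x_k$. It is admissible because $\tau_{k-1}$ and $\tau_k$ are first minimizers.

Conversely, concatenate any admissible $B_1,\dots,B_N$. A nonempty suffix of $B_1\cdots B_k$ consists of suffixes of blocks $B_j$ with $j\le k$, so its $\Delta_k$-sum is negative by Eq. 2. A prefix of $B_{k+1}\cdots B_N$ consists of prefixes of blocks $B_j$ with $j-1\ge k$, so its $\Delta_k$-sum is nonnegative by the contrapositive of Eq. 2. The first minimizer of $S_k$ is therefore the end of $B_k$.

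Successes thus correspond bijectively to tuples of admissible blocks. Their probabilities factor over the blocks, which proves (a).

**Step 2: the first $k$ blocks.** Let $F_k(z)$ be $W(e_k)$ times the total weight of the $k$-admissible walks. For $k<N$, let $\mathcal P_k$ be the set of walks from $\bar x_1$ to $\bar x_k$ whose nonempty suffixes all have negative $\Delta_k$-sum.

Step 1 shows that every admissible concatenation $B_1\cdots B_k$ lies in $\mathcal P_k$. Conversely, appending $\bar x_{k+1},\dots,\bar x_N$ to a walk in $\mathcal P_k$ gives a success whose $\tau_k$ is the end of that walk. The walk is therefore such a concatenation. The decomposition is unique by Step 1, because the appended one-state blocks are admissible. Hence

$$F_1\cdots F_k=W(\mathcal P_k)\,W(e_k).$$

**Step 3: summing over $\mathcal P_k$.** Follow a walk from $\bar x_1$ to $\bar x_k$ by the transition $e_k$, and cut it after every use of $e_k$. This leaves an initial piece and $j\ge0$ cycles, each starting at $\bar x_{k+1}$.

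Cut the initial piece again at the first uses of $e_1,\dots,e_{k-1}$. For each $i\le k$ we obtain a closed walk at $\bar x_i$ within levels at most $i$, followed by $e_i$. Let $g_i<1$ be the weight of first returns to $\bar x_i$ within these levels. The closed walks have total weight $1/(1-g_i)=\exp\sum_{j\ge1}g_i^j/j$. A loop whose highest level is $i$ must visit $\bar x_i$. So by Eq. 4, the initial pieces have total weight

$$\prod_{i\le k}W(e_i)\cdot\exp\mu_W\{\text{loops within levels}\le k\}. \tag{5}$$

The function $S_k$ decreases along the initial piece. Along a cycle it first increases and then decreases, since only $e_k$ leads back above level $k$. Thus the walk belongs to $\mathcal P_k$ exactly when the final value of $S_k$ is strictly below its value at every earlier cut. Writing $\zeta_1,\dots,\zeta_j$ for the $\Delta_k$-sums of the cycles, this says that every partial sum of $\zeta_j,\dots,\zeta_1$ is negative.

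Let $\nu$ be the image of the cycle weights under $\zeta$. Its mass is below one, since the chain can climb from $\bar x_{k+1}$ straight to the goal. By Eq. 3 and then Eq. 4, the permitted cycle sequences have total weight

$$\exp\sum_{j\ge1}\frac{\nu^{*j}(-\infty,0)}{j}=\exp\mu_W\{\text{loops using }e_k\text{ with center}\le k\}. \tag{6}$$

A loop that avoids $e_k$ lies either within levels $\le k$, and has center $\le k$, or within levels $>k$, and has center $>k$. Multiplying Eqs. 5 and 6 gives

$$F_1\cdots F_k=\prod_{i\le k}W(e_i)\cdot\exp\mu_W\{\text{center}\le k\}.$$

For $k=N$ the same formula is Eq. 5, since a success uses $e_N$ only once. Taking all marks equal to one shows that $\mu$ is finite.

**Step 4: division.** Dividing consecutive formulas yields

$$F_k(z)=W(e_k)\exp\mu_W\{\text{center}=k\}. \tag{7}$$

Let $z^\ell$ be the product of the marks along $\ell$. The wasted transitions in $M_k$ have generating function

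$$\frac{F_k(z)}{z_{e_k}F_k(1)}=\exp\sum_{\ell:\ \text{center}=k}\mu(\ell)\,(z^\ell-1).$$

This is the generating function of the corresponding Poisson counts, and with (a) it proves (b).

The uses of $e_k$ after the productive one are exactly its wasted uses in $M_{k+1},\dots,M_N$, which gives (c). Finally, $T-N$ is the number of wasted steps, which gives the claim about step limits. □

**Remark 1.** Exchanging strict and weak inequalities proves Lemma 1 and Theorem 2 for last minimizers, with the center defined as the smallest minimizer. Every other tie-breaking rule chooses each $\tau_k$ between these two extremes.

**Corollary 1 (Homogeneous tasks).** *Let the state be a random walk on $\mathbb Z$, started at 1 and stopped at $N+1$, with increments at most 1 and positive mean. Set $\bar x_k=k$ and $\kappa(x)=\max(x,1)$. Let $c(i,x)=\rho(i-x)$, where $\rho\ge0$ is convex and vanishes exactly at 0. Fix $k\ge2$ and let $N\to\infty$.*

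*(a) With first minimizers, $|M_k|$ converges in law to the walk's first-passage time $H$ from 0 to 1, whatever $\rho$ is.*

*(b) Let the increments be $+1$ with probability $p>\frac12$ and $-1$ otherwise. Let $\rho$ be even and $r=(1-p)/p$. Under any tie-breaking rule, every limit point of the probability in Theorem 2(c) is $\Theta(\sqrt{1-r})$ as $r\uparrow1$. The mean number of advances from level $k$ tends to $1/(1-r)$.*

*Proof.* (a) For $1<k<N$, a loop has center $k$ exactly when its largest minimizer over all of $\mathbb Z$ is $k$. Any closed walk with that minimizer visits $k$, because it has states $\le k$ and $\ge k$ and cannot jump upward. As $N$ grows, these loops increase to all closed walks on $\mathbb Z$ with center $k$.

Each translation class of closed walks contains exactly one with center $k$ and exactly one with maximum $k$. The two have equal length and mass. Set every mark to $z$. By Eq. 7 and monotone convergence,

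$$F_k(z)\to zP(e_k)\exp\mu_W\{\text{maximum}=k\}=\mathbb E z^H.$$

The equality is the closed-walk computation that led to Eq. 5. Since $H$ is finite, $\mathbb Ez^{|M_k|}=F_k(z)/F_k(1)\to\mathbb Ez^H$.

(b) Let $m_-$, $m_0$ and $m_+$ be the masses of the loops on $\mathbb Z$ that use $e_k$ and have negative, zero and positive $\Delta_k$-sum. The unstopped walk returns from $k+1$ to $k$ with probability $r$. Its number of advances from $k$ is therefore geometric with mean $1/(1-r)$, and Theorem 2(b) gives $e^{-m_--m_0-m_+}=1-r$.

The reflection $x\mapsto2k+1-x$ preserves the masses of these loops and negates $\Delta_k$, so $m_-=m_+$. By Theorem 2(c) and Remark 1, every limit point lies between

$$e^{-m_0-m_+}=\sqrt{1-r}\;e^{-m_0/2}\qquad\text{and}\qquad e^{-m_+}=\sqrt{1-r}\;e^{m_0/2}.$$

By Eq. 4, $m_0=\sum_jr^j\Pr(\zeta_1+\dots+\zeta_j=0)/j$ for independent cycle sums $\zeta_i$. The cycles $(k+1,k)$ and $(k+1,k+2,k+1,k)$ have different sums, and their probabilities stay bounded below as $r\uparrow1$. For sums of independent copies of such a variable, the Kolmogorov–Rogozin inequality (Rogozin, 1961) bounds every atom by $O(j^{-1/2})$, uniformly in $r$. Hence $m_0=O(1)$. □

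For DEAL's Euclidean cost, the convexity hypothesis cannot be dropped.

**Proposition 3 (Independence requires a straight reference).** *Assume (H1) and (H3), with Euclidean cost and only subgoal states. Suppose that every pause and every fall has positive probability. If the features are not collinear, then the blocks are dependent under every deterministic tie-breaking rule.*

*Proof.* Write $d_{i,j}=\|f_i-f_j\|$. Let $f_k$ be the first feature off the line through the earlier ones, so that $d_{1,k}<d_{1,k-1}+d_{k-1,k}$. Let $K=4N\max d_{i,j}$, which bounds the cost outside the waits of each comparison path below. By taking $D/C$ slightly above one and scaling up, choose integers $C<D$ with

$$Dd_{1,k}+K<Dd_{1,k-1}+Cd_{k-1,k},\qquad Cd_{1,k}+K<Dd_{1,k}.$$

Consider the success with levels $1,\dots,k-2,(k-1)^E,k^C,1^D,2,\dots,N$, where exponents denote repetition. By Theorem 1, the alignment uses one row for the first wait and one row, at most $k$, for the other two. The optimal cost is bounded in $E$, so for large $E$ the first of these rows is $k-1$. The first inequality then forces the second row to be $k$. Thus $B_{k-1}$ is the first wait, and $B_k$ contains the other two.

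The one-state block $B_{k-1}=(\bar x_{k-1})$ also has positive probability. Under independence, the episode with $E=1$ would therefore be aligned with the same $B_k$, at cost at least $Dd_{1,k}$. By the second inequality, matching its two long waits to row 1 is cheaper, a contradiction. □

### B.4 Crediting the wrong attempt reverses learning

Under (H3), all advances from a level lead to the same state. We now drop (H3), so that two actions can look alike and have different consequences.

**Definition 4 (Attempt task and updates).** An episode consists of independent attempts from $\bar x_1$, each a finite decision process. An attempt either advances at every step and reaches the goal, or fails. A failed attempt lasts exactly $L\ge N$ steps and ends with a forced step at level 1. The step limit is $nL$. The action probabilities are positive and differentiable in $\vartheta$. If one attempt succeeds with probability $\sigma(\vartheta)\in(0,1)$, the success probability is $q=1-(1-\sigma)^n$.

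Let $\Sigma$ be the sum of $\nabla_\vartheta\log\pi(a_t\mid x_t)$ over all steps, and let $\Pi$ be the same sum over productive steps. For a baseline $b\in(0,1)$, the outcome-only update and DEAL's update are

$$X^{\rm out}=(y-b)\Sigma,\qquad X^{\rm sel}=(1-b)\,y\,\Pi-b\,(1-y)(\Sigma-\Pi).$$

Learning adds $\alpha X$ to $\vartheta$ after each episode, with a fixed $\alpha>0$. This is rule (R) of Anonymous (2027) with unit weights.

Since $\mathbb E\Sigma=0$ and $\mathbb E[y\Sigma]=\nabla q$, we have $\mathbb EX^{\rm out}=\nabla q$ and

$$\mathbb EX^{\rm sel}=b\,\nabla q+(1-b)\,\mathbb E[y\Pi]+b\,\mathbb E[(1-y)\Pi]. \tag{8}$$

Take $N=2$ with exact features. A correct match costs 0, a level-2 step in row 1 costs 1, and a level-1 step in row 2 costs $\lambda$. Up to scale, every metric gives $\lambda=1$.

**Theorem 3 (DEAL can learn the worst policy).** *For every $\lambda\in(0,\infty)$, $b\in(0,1)$ and $n>400/b$, there is an attempt task with one binary decision, a logistic policy and $\sup q>0.61$, such that for every initial $\vartheta$, every $\alpha>0$ and every tie-breaking rule:*

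*(a) outcome-only learning gives $q\to\sup q$ almost surely;*

*(b) DEAL gives $q\to0$ almost surely.*

*Moreover, with the group-normalized advantages of GRPO (Shao et al., 2024) in place of $y-b$, DEAL's mean update points toward lower success whenever $q>380/n$.*

*Proof.* **The task.** Let $s=0.95/n$. At $\bar x_1$ the policy acts *carefully* with probability $p=1/(1+e^{-\vartheta})$ and *carelessly* otherwise. All other steps are forced.

- With probability $s$, a careful action leads to $\bar x_2$ and then to the goal. Otherwise it leads to $h$ steps at level 2, followed by $L-h-1$ steps at level 1.
- A careless action always fails. It leads to $L-2$ steps at level 2, followed by one step at level 1.

Thus $q=1-(1-ps)^n$ increases in $p$, from 0 to at least $1-e^{-0.95}>0.61$.

Here $\Delta_1$ equals $-\lambda$ at level 1 and $+1$ at level 2. Let $h$ be the largest integer for which a failed careful attempt has sum $\zeta=h-\lambda(L-h)<-\lambda$. Then $\zeta\ge-(1+2\lambda)$ and $h\le L-2$. Take $L$ so large that $h\ge1$ and that a careless attempt has sum $L-2-2\lambda>n(1+2\lambda)$.

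**The labels.** The function $S_1$ can be minimized only at a decision step or at the end of a failure. From one decision to the next, it falls after a careful attempt. After a careless attempt, it rises by more than all remaining attempts can undo. Its minimizer is therefore unique, and Lemma 1 gives three cases:

- If any attempt is careless, the first careless decision is the only productive decision.
- In a success without careless attempts, the last decision is the only productive decision.
- In a failure without careless attempts, $\zeta<-\lambda$ puts the minimum at $T$, so no decision is productive.

**The drift.** A careful decision has score $1-p$ and a careless one has score $-p$. Let $a=1-ps$ be the probability that an attempt fails, and $g=p(1-s)$ the probability that it is careful and fails. Since $g\le pa$ and $a-g=1-p$,

$$\mathbb E[y\Pi]=ps\sum_{j=0}^{n-1}(g^j-pa^j)\le ps(1-p),$$

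$$\mathbb E[(1-y)\Pi]=-p(a^n-g^n)\le-p(1-p)a^{n-1}.$$

Also $dq/d\vartheta=ns\,a^{n-1}p(1-p)$ and $a^{n-1}\ge1-ns=\frac1{20}$. Equation 8 now gives

$$\mathbb EX^{\rm sel}\le p(1-p)\big[(1-b)s-b(1-ns)a^{n-1}\big]\le p(1-p)\Big(s-\frac b{400}\Big). \tag{9}$$

So for some $\gamma>0$ and all $\vartheta$, we have $\mathbb EX^{\rm sel}\le-\gamma p(1-p)$ and $\mathbb EX^{\rm out}\ge\gamma p(1-p)$.

**Convergence.** Let $v_j$ be the value of $p(1-p)$ at update $j$, and let $V_j=\sum_{i\le j}v_i$. An episode has at most $n$ decisions. Conditionally on the past, either update therefore satisfies $\mathbb E|X_j|\le2nv_j$ and $\mathbb EX_j^2\le n^2v_j$. Write $\sum_{i\le j}X_i$ as its accumulated drift plus a martingale $Y_j$.

On the event $V_\infty<\infty$, both parts converge almost surely. Then $\vartheta$ has a finite limit and $v_j$ has a positive limit, a contradiction. Hence $V_j\to\infty$ almost surely.

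Since $\sum_jv_j/(1+V_j)^2\le1$, the martingale $\sum_j(Y_j-Y_{j-1})/(1+V_j)$ converges. Kronecker's lemma gives $Y_j=o(V_j)$. The drift has size at least $\gamma V_j$ and dominates. So $\vartheta\to+\infty$ under outcome-only learning and $\vartheta\to-\infty$ under DEAL.

**GRPO.** Given one episode of a group, its expected advantage depends only on its outcome. Call it $A^+>0$ for a success and $-A^-$ for a failure. Advantages sum to zero within a group, so $qA^+=(1-q)A^-$. The expected advantage is thus a positive multiple of $y-q$. Equation 9 with $b=q$ is negative when $q>400s=380/n$. □

### B.5 One-sided alignment credits the surviving attempt

**Theorem 4 (One-sided alignment).** *Assume (H1) and apply the mask of Eq. 1.*

*(a) In any retry chain, the unique alignment is $m_t=\min_{s\ge t}\kappa_s$. Hence a step $t<T$ is productive exactly when it is an advance that is never undone.*

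*(b) In any attempt task and for any policy parametrization,*

$$\mathbb EX^{\rm sel}=\Big(b+(1-b)\frac{q}{n\sigma(1-\sigma)^{n-1}}\Big)\nabla q,$$

*and the multiplier is at least one.*

*(c) In the task of Theorem 3, $q\to\sup q$ almost surely.*

*Proof.* (a) We have $m_1=1$. If $m_t<m_{t+1}$, then $\kappa_t=m_t$, and so $\kappa_{t+1}=m_{t+1}=m_t+1$. Thus $m$ is a path of finite cost, and each of its constant runs starts at a step with $\kappa_t=m_t$.

By monotonicity, every path of finite cost uses only rows $\le m_t$ in column $t$. By (H1), each such cell costs at least $c(m_t,x_t)$. A path as cheap as $m$ must therefore have one cell per column and agree with $m$ wherever $\kappa_t=m_t$. It then agrees with $m$ at the start of every run, and hence everywhere.

(b) A failure ends at level 1, so $m\equiv1$ and $\Pi=0$. In a success, the productive steps are exactly those of the final attempt. That attempt has the law of a single attempt conditioned to succeed, so $\mathbb E[y\Pi]=q\,\nabla\sigma/\sigma$. Substitute this and $\nabla q=n(1-\sigma)^{n-1}\nabla\sigma$ into Eq. 8. The fraction is at least one, because it compares the probability of at least one success in $n$ independent trials with that of exactly one.

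(c) By (b), $\mathbb EX^{\rm sel}\ge dq/d\vartheta\ge\gamma p(1-p)$. The convergence argument of Theorem 3 applies unchanged. □
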